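# Minimax Expected Utility in Merton's Problem with Many Assets and Bounded Gross Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who must learn the parameters of a Black–Scholes market falls short of Merton's value. Pun and Wong bounded this shortfall for a linear programming portfolio, conditionally on the training data and at a fixed horizon. We study the total expected utility at any horizon and express the shortfall as a reduction $\Delta$ of the squared Sharpe ratio. Suppose that $p$ assets have variances at most $M$ and that the growth-optimal portfolio has $\ell_1$-norm at most $R$. The investor has $Y$ years of sampled prices and observes prices continuously while trading for $T$ years. We construct a strategy with
$$\Delta\le \frac{2R\sqrt{2M\log 2p}}{\sqrt{Y+T}+\sqrt{Y+\alpha T}},$$
where $\alpha=1$, $1/\gamma$, or $0$ for logarithmic, power, or exponential utility. In a sparse high-dimensional regime, the same expression with a refined logarithm is the exact asymptotic minimax loss over all admissible strategies. Exactness holds at every horizon for logarithmic utility and for power utility with $\gamma>1$. It holds for exponential utility when $T=O(Y)$ and for $\gamma<1$ when $T=o(Y)$.

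**Key words.** high-dimensional portfolio, Merton's problem, parameter uncertainty, minimax loss, oracle inequality, exponential weights

**AMS subject classifications.** 91G10, 62C20, 93E20

## 1. Introduction

Merton's optimal portfolio [18] is proportional to $\eta=\Sigma^{-1}\beta$, where $\beta$ is the vector of excess drifts and $\Sigma$ is the covariance matrix. Its value depends on the market only through the squared Sharpe ratio $\Theta=\beta'\Sigma^{-1}\beta$. When the number $p$ of assets is large relative to the sample size $n$, inserting sample estimates can drive the expected utility to its infimum [7, 11].

Pun and Wong [21] avoid this degeneracy by estimating $\eta$ directly, which yields their linear programming optimal (LPO) portfolio. Their main result, Theorem 4.2, covers logarithmic, power, and exponential utility at a fixed horizon. It states that the expected utility, conditional on the data, approaches Merton's value at a rate $O_{\mathbb P}(d_n)$. When the sample moments have entrywise errors of the usual order,
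$$d_n\asymp\big(\sqrt\Theta\,|\eta|_1+|\eta|_1^2\big)\sqrt{\log p/n}.\tag{1.1}$$

The static estimation problem is now much better understood. Optimal rates for sparse or approximately sparse $\eta$ are obtained in [3, 8, 9] under eigenvalue conditions on $\Sigma$. For regression over an $\ell_1$-ball, bounds without such conditions appear in [1, 24]. Exact constants are known for independent normal means [5] and for the Lasso with an independent Gaussian design [6].

These results do not determine how well Merton's problem can be solved. A risk-averse investor is sensitive to rare misleading samples, which a bound in probability ignores. She can also keep learning while she trades. The Bayesian theory [15] accounts for both effects, but only for a given prior.

This paper determines the best worst-case performance over all admissible strategies. Let $Y$ be the length of the history and $T$ the horizon. Over markets with variances at most $M$ and $|\eta|_1\le R$, the minimax loss of squared Sharpe ratio is asymptotic to
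$$\Delta^*=\frac{2R\sqrt{2M\log(p/s_0)}}{\sqrt{Y+T}+\sqrt{Y+\alpha T}},\qquad s_0=R\sqrt{M(Y+\alpha T)}.\tag{1.2}$$
This requires $\log(p/s_0)\to\infty$ and $s_0^2/\log(p/s_0)\to\infty$. It also requires $T=O(Y)$ for exponential utility and $T=o(Y)$ for power utility with $\gamma<1$. The upper bounds behind (1.2) are nonasymptotic and need none of these restrictions.

In the setting of [21], our bounds replace (1.1) by $|\eta|_1\sqrt{\log p/n}$ and convergence in probability by convergence in mean. Our main strategies use more information than the LPO portfolio: they watch prices during the investment period, and this also reveals $\Sigma$. At long horizons and for $\alpha<1$, some updating is unavoidable (Theorem 3.1). For a comparison on equal terms, Proposition 4.4 uses the sampled history alone. Given the order of $|\eta|_1$, it still removes the quadratic term of (1.1).

The closest dynamic results concern prediction. Mukherjee and Johnstone [20] find the exact minimax Kullback–Leibler risk for exactly sparse normal means, which corresponds to logarithmic utility with independent assets. Universal portfolios [4, 13] and universal coding over convex Gaussian models [19] control pathwise regret. Power utility is linked to Rényi divergence in [2], and minimax Rényi redundancy for finite alphabets is studied in [23].

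We borrow several tools:

- the exponentiated gradient update [16], its continuous-time analysis [10], and its second-order correction [17, 22];
- averaging of iterates [14] and Maurey's randomization argument (see [1]);
- the myopic change of measure [12].

The lower bound combines the usual sparse prior [5] with a tilting argument like the sphere-packing bound of information theory. To our knowledge, formula (1.2) and the passage from pathwise regret to expected utility in Lemma 4.1 are new.

Section 2 describes the market and the loss. Section 3 proves the lower bounds. Section 4 constructs the strategies and proves their oracle properties, including the main result, Theorem 4.3. Section 5 concludes.

## 2. The Merton problem with unknown parameters

### 2.1. Financial market and information

We take the bond as numeraire, so the interest rate is zero. This changes each utility below only by a constant or by a rescaling of absolute risk aversion. On $[-Y,T]$ the stock prices satisfy
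$$dS_j/S_j=d\xi_j,\qquad d\xi=\beta\,dt+\sigma\,dW,\qquad \xi_{-Y}=0,$$
where $\Sigma=\sigma\sigma'=(\Sigma_{ij})$ is positive definite. Write $\langle v,w\rangle=v'\Sigma w$ and $\|v\|^2=\langle v,v\rangle$, so that $\Theta=\|\eta\|^2$. We consider the class
$$\mathcal M(M,R)=\{(\beta,\Sigma):\ \max_j\Sigma_{jj}\le M,\ |\eta|_1\le R\}.$$
In this class $\|v\|\le\sqrt M|v|_1$. No bound on the eigenvalues of $\Sigma$ and no lower bound on $\Theta$ is imposed.

At time $0$ the investor holds the data $D$, consisting of $n$ log-return vectors $r^{(1)},\dots,r^{(n)}$ sampled at step $\delta$. Thus $Y=n\delta$. A *strategy* specifies the amounts $u_t$ held in the stocks as a nonanticipating function of $D$, the prices on $[0,t]$, and an independent randomization. The same function is used in every market. Wealth obeys $dX=u'd\xi$ with $X_0=x>0$. Admissibility means $X>0$ for logarithmic and power utility, and $\mathbb E\int_0^T|u|_2^2dt<\infty$ for exponential utility.

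**Remark.** For every $t>0$, the quadratic variation of $\log S$ on $[0,t]$ equals $t\Sigma$. A strategy may therefore use $\Sigma$ at all positive times. It can then recover $\xi$ at the sampling dates, because the increments are $r^{(l)}+\frac\delta2\operatorname{diag}\Sigma$. Joining these values by independent Brownian bridges with covariance $\Sigma$ produces a path with the law of $\xi$ on $[-Y,0]$, independent of the future increments. Except in section 4.2, we thus assume without loss of generality that $\xi$ is observed on all of $[-Y,T]$.

### 2.2. Optimal portfolios and the loss

The utility $U$ is $\log x$, or $x^{1-\gamma}/(1-\gamma)$ with $0<\gamma\ne1$, or $-e^{-\gamma x}/\gamma$ with $\gamma>0$. Put $\alpha=1$, $1/\gamma$, or $0$, respectively, and define
$$b=1-\alpha,\qquad H=Y+T,\qquad J=Y+\alpha T,\qquad q=\sqrt{J/H}.$$
We assume $J>0$, which excludes only exponential utility with $n=0$. Note that $1-q^2=bT/H$.

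Merton's value is $V(\Theta)$, where
$$V(\theta)=\log x+\tfrac12T\theta\quad(b=0),\qquad V(\theta)=U(x)e^{-bT\theta/2}\quad(b\neq0).$$
The *loss* $\Delta\in[0,\infty]$ of a strategy is defined by
$$\mathbb E\,U(X_T)=V(\Theta-\Delta).$$
The expectation includes the historical data. For power utility, $\Delta/(2\gamma)$ is the shortfall in the growth rate of the certainty equivalent. When $b\ne0$, we write $U(X_T)=U(x)e^F$, so that
$$\log\mathbb Ee^F=-bT(\Theta-\Delta)/2.\tag{2.1}$$

We say that a strategy *follows* a process $m$ if $u_t=\alpha X_tm_t$ for logarithmic and power utility, or $u_t=m_t/\gamma$ for exponential utility. Merton's strategy follows $\eta$. A *frozen rule* follows a vector $m$ computed from the history at time $0$. The plug-in and LPO portfolios are frozen rules.

Let $d\tilde{\mathbb P}/d\mathbb P=\exp\{-b\eta'\sigma(W_T-W_0)-b^2\Theta T/2\}$, and put $\varrho_t=1$ for $t\le0$ and $\varrho_t=\alpha$ for $t>0$. By Girsanov's theorem,
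$$d\xi=\varrho_t\beta\,dt+\sigma\,d\tilde W,\tag{2.2}$$
where $\tilde W$ is a $\tilde{\mathbb P}$-Brownian motion on $[-Y,T]$.

**Lemma 2.1.** *Suppose that a strategy follows a bounded process $m$, and let $\phi=\eta-m$. If $b=0$, then $\Delta=T^{-1}\mathbb E\int_0^T\|\phi\|^2dt$. Otherwise*
$$e^{bT\Delta/2}=\tilde{\mathbb E}e^{\Xi},\qquad \Xi=b\int_0^T\phi'\sigma\,d\tilde W+\frac{\alpha b}2\int_0^T\|\phi\|^2dt.\tag{2.3}$$
*For any frozen rule, bounded or not, and $b\neq0$,*
$$e^{bT\Delta/2}=\mathbb E\exp\{bT\|\eta-m\|^2/2\}.\tag{2.4}$$

*Proof.* For $b=0$, the drift of $\log X$ is $(\Theta-\|\phi\|^2)/2$. For $b\ne0$, Itô's formula gives, for both utilities,
$$F=-b\int_0^Tm'd\xi+\frac{\alpha b}2\int_0^T\|m\|^2dt.$$
At $m=\eta$ this equals $\log(d\tilde{\mathbb P}/d\mathbb P)-bT\Theta/2$. By (2.2), the difference between $F$ and its value at $m=\eta$ is $\Xi$. Hence (2.1) gives (2.3). For (2.4), condition on $m$ and use $b^2+\alpha b=b$. ∎

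## 3. Degeneracy and the limits of learning

We use the following consequence of Jensen's inequality. If $\mathbb E'G^-$ and the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P'\|\mathbb P)$ are finite, then
$$\log\mathbb Ee^G\ge\mathbb E'G-\mathrm{KL}(\mathbb P'\|\mathbb P).\tag{3.1}$$

### 3.1. Frozen rules

**Theorem 3.1.** *If $b>0$, every frozen rule satisfies*
$$\sup_{\mathcal M(M,R)}\Delta\ge MR^2\Big(1-\frac{Y}{bT}\Big).$$

*Proof.* Take $\Sigma=MI$ and $\eta=\pm Re_1$, so that $\Theta=MR^2$. Let $\mathbb P_0$ be the law of the history when $\beta=0$. Its divergence from either of the two laws is $Y\Theta/2$. By (2.4) and (3.1),
$$\Delta_\pm\ge\mathbb E_0\|m\mp Re_1\|^2-Y\Theta/(bT).$$
The two expectations have average at least $\Theta$. ∎

Holding only the bond has worst-case loss $MR^2$. Once $bT\ge2Y$, every frozen rule has at least half of this worst-case loss, however large $n$ is and even if $p=1$.

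### 3.2. Arbitrary strategies

Fix the utility and consider a sequence of problems in which $n,\delta,T,p,M,R$ may all vary. With $s_0=R\sqrt{MJ}$ and $L=\log(p/s_0)$, we impose
$$L\to\infty\qquad\text{and}\qquad s_0^2/L\to\infty.\tag{A}$$
For fixed $T,\delta,M,R$, condition (A) holds whenever $p/\sqrt n\to\infty$ and $\log p=o(n)$.

**Theorem 3.2.** *Assume (A). If $\alpha>1$, assume also that $T=o(Y)$. Then, with $\Delta^*$ as in (1.2),*
$$\inf_u\sup_{\mathcal M(M,R)}\Delta\ge(1-o(1))\Delta^*,$$
*where the infimum is over all admissible strategies.*

*Proof. Step 1: the markets.* Fix $\varepsilon\in(0,1)$ and set
$$a_0=(1-\varepsilon)\sqrt{2L/H},\qquad a=\begin{cases}a_0/q,&\alpha<1,\\ a_0,&\alpha\ge1,\end{cases}\qquad s=\lfloor R\sqrt M/a\rfloor .$$
In each case $s\sim s_0/((1-\varepsilon)\sqrt{2L})\to\infty$. Thus $sa\sim R\sqrt M$, and eventually $B=\lfloor p/s\rfloor\ge e^L$.

Form $s$ disjoint blocks of $B$ assets. Let the set $A$ contain one asset from each block, chosen uniformly and independently. The market $\mathbb P_A$ has $\Sigma=MI$ and $\eta=aM^{-1/2}\mathbf 1_A$. It belongs to $\mathcal M(M,R)$ and has $\Theta=sa^2$. In it, $\chi=\xi/\sqrt M$ is a Brownian motion with drift $a\mathbf 1_A$. Denote the loss in this market by $\Delta_A$ and its average over $A$ by $\bar\Delta$.

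*Step 2: drifts of size $a_0$ cannot be located.* Suppose that $z$, started from zero at time $-Y$, is a Brownian motion with drift $a_0\mathbf 1_A$. The posterior mean of $\mathbf 1_A$ at time $t$ is $\omega_t=\omega(z_t)$. Here $\omega(z)_j$ is $e^{a_0z_j}$ normalized to sum to one within its block, and is zero outside the blocks. We claim that the restriction $\omega^{(i)}$ to block $i$ satisfies
$$\mathbb E|\omega^{(i)}_t|_2^2\le\pi:=2e^{-\varepsilon^2L}\qquad(t\le T).\tag{3.2}$$

Since $\omega$ is a martingale, the left side is at most $\mathbb E\max_j\omega^{(i)}_{T,j}$. This is the probability that the posterior mode $\hat\jmath$ of the block is correct. Put $y=\sqrt{2L}$ and $y_0=(1-\varepsilon)y$. Let $P_j$ be the law of the block when asset $j$ has the drift, and $P_0$ its law when no asset does. Under $P_j$, the variable $z_{T,j}/\sqrt H$ is $N(y_0,1)$. Splitting according to whether it exceeds $y$ gives
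$$P_j(\hat\jmath=j)\le e^{-(y-y_0)^2/2}+e^{y_0y-y_0^2/2}P_0(\hat\jmath=j).$$
Averaging over $j$ and using $B\ge e^{y^2/2}$ proves (3.2).

*Step 3: the case $\alpha<1$.* Define $z$ from the observed path by
$$z_t=\chi_t+a_0\int_0^{t\vee0}\omega(z_r)\,dr.$$
The map $\omega$ is Lipschitz, so $z$ and $\chi$ generate the same filtration. Let $\mathbb P_A^\circ$ be the law under which $z$ is a Brownian motion with drift $a_0\mathbf 1_A$, and let $\mathbb P^\circ$ be the mixture over $A$. Under $\mathbb P_A^\circ$, the drift of $\chi$ is $a_0(\mathbf 1_A-\omega_t1_{\{t>0\}})$. Under $\mathbb P^\circ$, its conditional expectation given the observations vanishes for $t>0$. Hence wealth is a $\mathbb P^\circ$-local martingale in the observation filtration.

It follows that $\mathbb E^\circ F\ge0$. For power utility, $X$ is a positive supermartingale and $F=(1-\gamma)\log(X_T/x)$ with $\gamma>1$, so Jensen's inequality applies. For exponential utility, $F=-\gamma(X_T-x)$. The densities $d\mathbb P^\circ_A/d\mathbb P_A$ are square integrable because the drifts are bounded. Admissibility then gives $\mathbb E^\circ(\int|u|_2^2dt)^{1/2}<\infty$, so $X$ is a martingale. In both cases $F^-$ is integrable.

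Let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(\mathbb P^\circ_A\|\mathbb P_A)$. Girsanov's theorem, the identity $\mathbb E^\circ[\mathbf 1_A'\omega_t]=\mathbb E^\circ|\omega_t|_2^2$, and (3.2) give
$$2\overline{\mathrm{KL}}=s(a-a_0)^2Y+\int_0^T\mathbb E^\circ|(a-a_0)\mathbf 1_A+a_0\omega_t|_2^2\,dt\le s(a-a_0)^2H+2saa_0T\pi.$$
Apply (3.1) to (2.1) in each market and average. Since $a_0=qa$ and $bT/H=1-q^2$,
$$\bar\Delta\ge\Theta-\frac{2\overline{\mathrm{KL}}}{bT}\ge saa_0\Big(\frac2{1+q}-\frac{2\pi}b\Big)=(1-\varepsilon+o(1))\Delta^*.$$

*Step 4: the case $\alpha\ge1$.* Now $a=a_0$ and $\Theta\sim(1-\varepsilon)\Delta^*$. Under the mixture $\bar{\mathbb P}$ of the $\mathbb P_A$, we have $d\chi=a\omega_t\,dt+d\hat W$, where $\omega_t=\omega(\chi_t)$ and $\hat W$ is the innovation Brownian motion. Put
$$\Gamma=a^2\int_0^T|\omega_t|_2^2dt,\qquad \mathcal D=\exp\Big\{-a\int_0^T\omega_t'd\hat W-\Gamma/2\Big\}.$$
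Deflated wealth is a positive local martingale, so $\bar{\mathbb E}[\mathcal DX_T]\le x$.

For logarithmic utility, Jensen's inequality gives
$$\bar{\mathbb E}\log(X_T/x)\le\bar{\mathbb E}\Gamma/2\le\Theta T\pi/2.$$
Thus $\bar\Delta\ge(1-\pi)\Theta$.

For $\gamma<1$, let $C=2b^2-b>0$. The Hölder and Cauchy–Schwarz inequalities give
$$\bar{\mathbb E}e^F\le(\bar{\mathbb E}\mathcal D^{b})^\gamma\le(\bar{\mathbb E}e^{C\Gamma})^{\gamma/2}.$$
The variable $\Gamma$ is a sum of $s$ independent block terms. Each lies in $[0,a^2T]$ and has mean at most $a^2T\pi$. Moreover, $a^2T\le2LT/H=o(L)$. Using $e^t\le1+te^t$, we obtain
$$\log\bar{\mathbb E}e^{C\Gamma}\le sCa^2T\pi e^{Ca^2T}=o(\Theta T).$$
By (2.1), some $A$ has $\Delta_A\ge(1-o(1))\Theta$.

All the bounds are uniform over strategies. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 4. Resolution: Exponential weights

Our strategies run a bounded adapted estimate $w_t$ of $\eta$ through both the history and the investment period. Given $w$, define the residual return process and the averaged estimate by
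$$dZ=d\xi-\varrho_t\Sigma w_t\,dt,\quad Z_{-Y}=0,\qquad
\tilde w_t=\begin{cases}w_t,&t\le0,\\[2pt] J^{-1}\big(\int_{-Y}^0w_r\,dr+\alpha Tw_t\big),&t>0.\end{cases}$$
For $\kappa\in[0,1)$ with $q\kappa<1$, the investor follows
$$m_t=\mu w_t+(1-\mu)\tilde w_t,\qquad \mu=\frac{1-q}{1-q\kappa}.\tag{4.1}$$
In the analysis we write $h=\eta-w$, $\tilde h=\eta-\tilde w$, and $Q=\int_{-Y}^T\varrho_t\|h_t\|^2dt$. Applying Jensen's inequality to $\tilde h_t$ and integrating gives
$$\int_0^T\|\tilde h_t\|^2dt\le TQ/J.\tag{4.2}$$

### 4.1. Oracle properties

The first lemma converts a pathwise bound into a bound on expected utility.

**Lemma 4.1.** *Suppose that, for a constant $c\ge0$,*
$$\int_{-Y}^Th_t'\,dZ_t\le c+\frac\kappa2Q\qquad\text{almost surely}.\tag{4.3}$$
*Then the strategy (4.1) satisfies*
$$\Delta\le\frac{2c}{(1-q\kappa)\sqrt H(\sqrt H+\sqrt J)}.$$

*Proof.* By (2.2), $dZ=\varrho_t\Sigma h\,dt+\sigma d\tilde W$. With $N=\int_{-Y}^Th'\sigma\,d\tilde W$, assumption (4.3) becomes
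$$N\le c-(1-\kappa/2)Q.\tag{4.4}$$
If $b=0$, then $q=1$, $\mu=0$, $J=H$, and $\tilde{\mathbb P}=\mathbb P$. Taking expectations in (4.4) and using Lemma 2.1 and (4.2) gives $\Delta\le c/((1-\kappa/2)H)$, which suffices.

Let $b\ne0$, so that $\mu/b>0$. We have $\phi=\eta-m=\mu h+(1-\mu)\tilde h$. Define
$$\psi=b\phi1_{\{t>0\}}-\mu h,\qquad \mathcal E=\exp\Big\{\int_{-Y}^T\psi'\sigma\,d\tilde W-\frac12\int_{-Y}^T\|\psi\|^2dt\Big\}.$$
Since $\psi$ is bounded, $\tilde{\mathbb E}\mathcal E=1$. For $t>0$, the relation $\alpha+b=1$ gives
$$\|\psi\|^2+\alpha b\|\phi\|^2=b\|\phi-\mu h\|^2+\alpha\mu^2\|h\|^2.$$
Therefore the exponent in (2.3) is
$$\Xi=\log\mathcal E+\mu N+\frac{\mu^2}2Q+\frac b2(1-\mu)^2\int_0^T\|\tilde h\|^2dt.$$
Divide by $b$ and apply (4.2), (4.4), and $J+bT=H$. The result is
$$\frac{\Xi-\log\mathcal E}b\le\frac{\mu c}b+\frac Q{2b}\Big[\frac{(1-\mu)^2}{q^2}-(1-\mu\kappa)\Big].$$
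The definition of $\mu$ gives $1-\mu=q(1-\mu\kappa)$ and $1-\mu\kappa=(1-\kappa)/(1-q\kappa)>0$. The last term thus equals $-Q\mu\kappa(1-\mu\kappa)/(2b)$, which is nonpositive.

Consequently $e^\Xi\le e^{\mu c}\mathcal E$ if $b>0$, and the reverse inequality holds if $b<0$. In either case (2.3) yields $\Delta\le2\mu c/(bT)$. Finally, $(1-q)/(bT)=1/(H(1+q))$. ∎

We now construct $w$. Let $\mathcal V\subset\mathbb R^p$ be a finite set of portfolios, $\Pi$ a positive probability on $\mathcal V$, and $\zeta>0$ a learning rate. Let the centering process $y$ be either $0$ or $\tilde w$. Define
$$\Lambda_t(v)=\zeta v'Z_t-\frac{\zeta^2}2\int_{-Y}^t\|v-y_r\|^2dr,\qquad
w_t=\frac{\sum_v v\,\Pi(v)e^{\Lambda_t(v)}}{\sum_v\Pi(v)e^{\Lambda_t(v)}}.\tag{4.5}$$
For each continuous path $\xi$, this is a system of integral equations with bounded Lipschitz coefficients in the variables $\Lambda_t(v)$ and $\int_{-Y}^{t\wedge0}w_r\,dr$. It has a unique solution, which is adapted and does not involve $\beta$. Since $w$ is bounded, (4.1) is admissible.

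**Lemma 4.2.** *For every probability $\nu$ on $\mathcal V$ with mean $\eta$, almost surely*
$$\int_{-Y}^Th'dZ\le\frac1\zeta\,\mathbb E_\nu\log\frac1{\Pi(v)}+\frac\zeta2\int_{-Y}^T\mathbb E_\nu\|v-y_t\|^2dt.$$

*Proof.* Let $\Psi_t=\log\sum_v\Pi(v)e^{\Lambda_t(v)}$, so that $\Psi_{-Y}=0$. The second-order term in Itô's formula is $\zeta^2/2$ times the weighted average of $\|v-w_t\|^2$. Hence
$$d\Psi=\zeta w'dZ-\tfrac12\zeta^2\|w-y\|^2dt,$$
and $\Psi_T\le\zeta\int w'dZ$. On the other hand, $\Psi_T\ge\log\Pi(v)+\Lambda_T(v)$ for every $v$. Average this inequality with respect to $\nu$. ∎

**Theorem 4.3.** *Let $U$ be any of the utilities of section 2.2. Parts 1 and 2 hold for all $n,\delta,T,p$ with $J>0$.*

1. *There is a strategy, based on the $2p$ portfolios $\pm Re_j$, such that*
$$\sup_{\mathcal M(M,R)}\Delta\le\frac{2R\sqrt{2M\log2p}}{\sqrt{Y+T}+\sqrt{Y+\alpha T}}.$$

2. *Given $M$, $\bar R>0$, and $\kappa\in(0,1)$ with $q\kappa<1$, there is a single strategy such that, in every market with $\max_j\Sigma_{jj}\le M$ and $|\eta|_\infty\le\bar R$,*
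$$\Delta\le\frac{2}{(1-q\kappa)(\sqrt H+\sqrt J)}\ \min_{1\le k\le p}\Big\{|\eta|_1\sqrt{2M\log(1+p/k)}+\frac{3k(1+T/J)}{\kappa\sqrt H}\Big\}.$$

3. *Assume (A). For exponential utility assume also $T=O(Y)$, and for power utility with $\gamma<1$ assume also $T=o(Y)$. Then*
$$\inf_u\sup_{\mathcal M(M,R)}\Delta=(1+o(1))\,\frac{2R\sqrt{2M\log(p/s_0)}}{\sqrt{Y+T}+\sqrt{Y+\alpha T}}.$$

*Proof. Part 1.* Take $\Pi$ uniform on $\mathcal V=\{\pm Re_j\}$, $y=0$, and $\zeta=\sqrt{2\log(2p)/(MR^2H)}$. Every $\eta$ with $|\eta|_1\le R$ is the mean of some $\nu$ on $\mathcal V$, and $\|v\|^2\le MR^2$ on $\mathcal V$. Lemma 4.2 gives (4.3) with $\kappa=0$ and $c=R\sqrt{2MH\log2p}$. Apply Lemma 4.1.

*Part 2.* Take $y=\tilde w$ and $\zeta=\kappa/(1+T/J)$. For $1\le k\le p$, put
$$L_k=\log(1+p/k),\qquad \iota_k=\zeta^{-1}\sqrt{2L_k/(MH)}.$$
Let $\Pi_k(v)$ be proportional to $\exp(-L_k|v|_1/\iota_k)$ on the points of $\iota_k\mathbb Z^p$ with $|v|_\infty\le\bar R+\iota_k$. Its normalizing constant is at most
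$$\Big(1+\frac2{e^{L_k}-1}\Big)^p=(1+2k/p)^p\le e^{2k}.$$
Let $\Pi$ be the mixture of the $\Pi_k$ with weights proportional to $2^{-k}$. On the support of $\Pi_k$,
$$\log(1/\Pi(v))\le L_k|v|_1/\iota_k+3k.$$

Fix $k$. Round each $\eta_j$ independently and without bias to a neighboring multiple of $\iota_k$, and let $\nu$ be the law of the result. Then $\mathbb E_\nu|v|_1=|\eta|_1$ and $\operatorname{Var}_\nu(v_j)\le\iota_k|\eta_j|$. By independence,
$$\mathbb E_\nu\|v-\tilde w_t\|^2\le\|\tilde h_t\|^2+M\iota_k|\eta|_1.$$
By (4.2), $\int_{-Y}^T\|\tilde h\|^2dt\le(1+T/J)Q$. Lemma 4.2 therefore gives (4.3) with
$$c=\frac{L_k|\eta|_1}{\zeta\iota_k}+\frac{\zeta HM\iota_k|\eta|_1}2+\frac{3k}\zeta=|\eta|_1\sqrt{2MHL_k}+\frac{3k}\zeta.$$
Apply Lemma 4.1 and minimize over $k$.

*Part 3.* Under the stated assumptions, $q$ and $T/J$ are bounded. Fix a small $\kappa$ and apply part 2 with $\bar R\ge R$ and $k=\lceil s_0\rceil$. By (A), eventually $k\le p$, and $L_k\le L+o(1)$. The second term in braces is $O(s_0/\sqrt H)=O(R\sqrt M)$, which is $o(R\sqrt{ML})$. The worst-case loss is thus at most $(1+o(1))\Delta^*/(1-q\kappa)$. Let $\kappa\downarrow0$ and combine with Theorem 3.2. ∎

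The strategy of part 2 adapts to $|\eta|_1$, and its bound does not depend on $\bar R$, but it uses exponentially many portfolios. The strategy of part 1 maintains only $2p$ weights and inverts no matrix. Under the assumptions of part 3, it is asymptotically minimax whenever $\log s_0=o(\log p)$.

Formula (1.2) shows how learning and risk aversion interact. For $T=o(Y)$ it reduces to $R\sqrt{2ML/Y}$ for every utility considered. A logarithmic investor can replace $Y$ by $Y+T$ in this expression, as if the whole sample were available for estimation from the start. A more risk-averse investor benefits less. With no history and $\gamma>1$, her minimax loss is larger by the factor $2\sqrt\gamma/(1+\sqrt\gamma)$.

To compare with Theorem 4.2 of [21], fix $T,\delta,M$ and let $\tilde V=\mathbb E[U(X_T)\mid D]$. Since $\tilde V\le V(\Theta)$,
$$\mathbb E|\tilde V-V(\Theta)|=\tfrac12T\Delta\quad(b=0),\qquad \mathbb E\Big|\frac{\tilde V}{V(\Theta)}-1\Big|=|e^{bT\Delta/2}-1|\quad(b\ne0).$$
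For $|\eta|_1\le n$, part 2 with $\bar R=n$ and $k=1$ gives
$$\Delta=O\big(|\eta|_1\sqrt{\log(2p)/n}+1/n\big).$$
All three conclusions of that theorem therefore hold in mean once $|\eta|_1=o(\sqrt{n/\log 2p})$. By contrast, (1.1) requires $|\eta|_1=o((n/\log p)^{1/4})$.

The new condition cannot be weakened uniformly over $\mathcal M(M,R)$ when $\log p=o(n)$ and $p\ge n^{1+\varepsilon}$ for some fixed $\varepsilon>0$. Indeed, for $R\asymp\sqrt{n/\log p}$, condition (A) holds and $\Delta^*$ stays bounded away from zero.

### 4.2. A version that uses only the sampled history

We finally give a frozen rule with exactly the information available to the LPO portfolio. It is a stochastic mirror descent scheme in the manner of [14, 16], and we make no claim about its constant.

Assume that $n\ge2$ is even, discarding one observation if necessary. Put $\tau=2\delta$ and $r_l^\pm=r^{(2l-1)}\pm r^{(2l)}$ for $l\le n/2$. Start from uniform weights $\omega_1$ on $\mathcal V=\{\pm Re_j\}$ and set
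$$w_l=\sum_v\omega_l(v)v,\qquad g_{lj}=r^+_{lj}+r^-_{lj}\big(\tfrac12r^-_{lj}-w_l'r^-_l\big),\qquad \omega_{l+1}(v)\propto\omega_l(v)e^{\zeta v'g_l}.$$
Let $m$ be the average of $w_1,\dots,w_{n/2}$.

**Proposition 4.4.** *There are absolute constants $c_0,C_0>0$ such that, if $\zeta\delta MR(1+R)\le c_0$ and $bT\le\zeta Y$, this frozen rule satisfies*
$$\Delta\le\frac{2\log2p}{\zeta Y}+C_0\zeta MR^2(1+\delta M+\delta\Theta)$$
*in every market of $\mathcal M(M,R)$.*

*Proof.* Write $h_l=\eta-w_l$, and let $\mathbb E_l$ denote expectation given the earlier pairs. The vectors $r_l^+$ and $r_l^-$ are independent and Gaussian with covariance $\tau\Sigma$, and $r_l^-$ is centered. Hence $\mathbb E_lg_l=\tau\Sigma h_l$.

Suppose that $G_1,G_2$ are centered and jointly Gaussian, and that the product of their standard deviations is at most $\rho$. Diagonalizing the quadratic form gives
$$\log\mathbb Ee^{t(G_1G_2-\mathbb EG_1G_2)}\le2t^2\rho^2\qquad\text{for }|t|\rho\le1/4.$$
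Apply this to the product term of each $g_{lj}$, with $\rho=\tau\sqrt M(\sqrt M+\|w_l\|)\le\tau M(1+R)$. Since $|v-\eta|_1\le2R$, convexity gives, for small $c_0$ and an absolute constant $C$,
$$\log\mathbb E_le^{\zeta(v-\eta)'g_l}\le\zeta\tau\langle v-\eta,h_l\rangle+C\zeta^2\tau MR^2(1+\tau M+\tau\|w_l\|^2).$$

Let $K_l=\sum_v\omega_l(v)e^{\zeta(v-\eta)'g_l}$. Under $\omega_l$, the quantity $\langle v-\eta,h_l\rangle$ has mean $-\|h_l\|^2$ and lies in an interval of length $2\sqrt MR\|h_l\|$. Use Hoeffding's lemma and $\|w_l\|^2\le2\Theta+2\|h_l\|^2$. After decreasing $c_0$, we obtain
$$\log\mathbb E_lK_l\le-\tfrac12\zeta\tau\|h_l\|^2+\tfrac12\zeta\tau\Omega,\qquad\Omega:=C_0\zeta MR^2(1+\delta M+\delta\Theta).$$
The product of the $K_l$ telescopes to $(2p)^{-1}\sum_v\exp\{\zeta(v-\eta)'\sum_lg_l\}$. This is at least $1/(2p)$, because $\eta$ lies in the convex hull of $\mathcal V$. Iterated conditioning and Jensen's inequality now give
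$$\mathbb E\exp\{\zeta Y\|\eta-m\|^2/2\}\le2p\,e^{\zeta Y\Omega/2}.$$
The function $t\mapsto t^{-1}\log\mathbb Ee^{t\|\eta-m\|^2}$, extended continuously at zero, is nondecreasing. By Lemma 2.1, $\Delta$ is its value at $bT/2\le\zeta Y/2$. ∎

Suppose, as in [21], that $T,\delta,M$ are fixed and $\Theta$ is bounded below. Take $R\ge|\eta|_1$ of the same order as $|\eta|_1$, and $\zeta=R^{-1}\sqrt{\log(2p)/(n\Theta)}$. If $|\eta|_1\sqrt{\Theta\log(2p)/n}\to0$, both conditions of the proposition eventually hold, and
$$\Delta=O\big(|\eta|_1\sqrt{\Theta\log(2p)/n}\big).$$
This bounds the loss in total expected utility by the first term of (1.1) alone.

## 5. Conclusion and future works

We have bounded the loss from learning Merton's portfolio for every sample size, dimension, and horizon. Under the conditions of Theorem 4.3, part 3, we have identified the minimax loss including its constant. The optimal procedure combines the current estimate with its historical average, in proportions determined by risk aversion and by the ratio $T/Y$.

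Several questions remain open. For $\gamma<1$ our upper bound holds at all horizons, but we have proved it sharp only when $T=o(Y)$. We do not know whether a computationally efficient strategy attains $\log(p/s_0)$ in place of $\log p$ for every covariance matrix. The exact constant is also undetermined when prices are observed only at discrete dates throughout the investment period. Transaction costs, jumps, and empirical performance are left for future study.
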